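# Second-Order Acceleration of Distributed Stochastic Optimization at the Cost of a Single Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization in $\mathbb R^d$ with Lipschitz losses and Lipschitz Hessians, when $N$ samples are divided among $m$ nodes. Sokolov et al. [1] reach accuracy $\widetilde O(N^{-1/2})$ in $\widetilde O(N^{1/7}+(md)^{1/4})$ rounds, and every worker sends a gradient in every round. We reach expected accuracy $O(N^{-1/2})$ in
$$\widetilde O\big(1+(m^2/N)^{1/7}+d/\sqrt N\big)$$
rounds, and the workers send at most $m$ gradients *during the entire run*. For $d\le\sqrt N$ and $m=N^{4/7}$, the number of rounds falls from $N^{1/7}$ to $N^{1/49}$, up to logarithms. The number of messages is optimal up to a constant. For $N^{3/7}\ln^2N\le d\le\sqrt N$, the number of rounds is optimal up to logarithms, even among second-order methods with bounded queries and unlimited messages.

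## 1. Introduction

The problem of interest is
$$\min_{x\in\mathbb R^d}\ \{\mathbf F(x):=\mathbb E_\xi f(x,\xi)\}.\tag{1}$$
Our assumptions are those of [1]. Every loss $f(\cdot,\xi)$ is convex, and for all $x,y\in\mathbb R^d$,
$$|f(x,\xi)-f(y,\xi)|\le L_0\|x-y\|,\qquad \|\nabla^2f(x,\xi)-\nabla^2f(y,\xi)\|\le L\|x-y\|.$$
A solution $x^*$ lies within distance $R$ of a known point $x_0$.

Each of $m$ nodes holds $n=N/m$ iid samples, and $f_k$ is the average loss of node $k$. Node 1 is the server and may use the Hessians of its own losses. In a round, it sends a point to each worker in a subset of its choice. Worker $k$ answers with one *message*, the gradient of $f_k$ at its point. Unlike [1], we let different workers receive different points. We count the rounds $T$ and the total number of messages.

**Sample average approximation.** The methods of [1, 2] minimize a regularized empirical risk and need its full gradient at each iteration. They therefore send about $mT$ messages. We work with (1) directly and consult each worker during only one short part of the run.

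**Statistical similarity.** The analysis of [1] uses the bound $\widetilde O(\sqrt{d/n})$ on the distance between local and global Hessians. This gives the term $(md)^{1/4}$, written there as $m^{1/4}$. We keep $d$ visible, since for fixed $d$ a cutting-plane method needs only $O(\log N)$ rounds. In place of this additive bound, we compare approximation errors with the Bregman divergence of $\mathbf F$.

**Distributed acceleration.** Table 1 compares the resulting costs.

**Table 1.** Cost of accuracy $N^{-1/2}$, omitting logarithms and $L_0,L,R$.

| Method | Rounds $T$ | Messages |
|---|---|---|
| Accelerated minibatch SGD [5], each worker used once ($m\ge N^{1/4}$) | $N^{1/4}$ | $m$ |
| Accelerated cubic Newton [2] | $N^{1/6}+(md)^{1/4}$ | $mT$ |
| Distributed AINE [1] | $N^{1/7}+(md)^{1/4}$ | $mT$ |
| Gradient sliding [3] | $(md)^{1/4}$ | $mT$ |
| Accelerated distributed SVRG [4] | $1+(m^2/N)^{1/4}$ | $mT$ |
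| This work | $1+(m^2/N)^{1/7}+d/\sqrt N$ | $m$ |

For $m\le\sqrt N$, the method of [4] already needs only polylogarithmically many rounds. For $m>\sqrt N$, the bound of [1] beats minibatch SGD only when $d<n<\sqrt N$. Our term $d/\sqrt N$ is negligible throughout that regime.

### 1.1. Related works

**Distributed optimization with iid data.** Among dimension-free bounds with vector messages, the best we know for many workers is that of Lee et al. [4]. They also prove a matching lower bound for a class of first-order methods. Client sampling under similarity [11] saves messages but does not give a second-order rate in rounds. Our subproblems use the gradient correction of DANE [8] on fresh batches, as in minibatch-prox [9]. Concentration relative to the curvature was used for preconditioning in [10].

**Stochastic and distributed second-order methods.** The technically closest work is by Zhang, Chen, Li and Zhang [6]. They minimize a sum of $n$ convex functions with $\widetilde O(n+n^{5/7}\varepsilon^{-2/7})$ second-order oracle calls. Inequality (4) below is theirs. So is its use with Hessian control variates (see also [14]) to replace $L$ by $L/n$, which is the origin of our exponent. Their method needs the full gradient and Hessian at every snapshot. In a network, each worker would send a matrix each time.

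Agafonov et al. [7] obtain optimal acceleration with noisy derivatives. They leave open a distributed version that accounts for the cost of communicating curvature. Hessians have been communicated by compression [13] and column by column over successive rounds [12]. We assign different rows to different workers.

**Other tools.** The outer loop is the Monteiro–Svaiter scheme [15]. We use predetermined weights and amortize the inner work as in [16], with a stochastic extragradient step as in [7]. We make gradients small by recursive regularization [17]. Reusing samples across accurately solved and randomly perturbed subproblems is an idea of Jin et al. [18]. We implement it by randomly shifted rounding [19].

### 1.2. Our contribution

**A proximal step with little communication.** We show that the error of a Hessian assembled row by row from gradient differences is controlled by the Bregman divergence (Lemma 3). This control suffices for Hessian control variates. It lets the server take long proximal steps while contacting few workers (Proposition 1).

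**Distributed stochastic optimization.** Theorem 1 attains the last row of Table 1. Theorem 2 adapts standard constructions to give the lower bounds stated in the abstract.

## 2. Distributed Proximal Steps under Relative Similarity

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Put $\chi=\max\{1,LR^2/L_0\}$ and
$$\ell=\Big\lceil C_0\ln\frac{2N}{\delta}\Big\rceil,\qquad K=\Big\lceil \ell^{18}\Big(1+\Big(\frac{\chi m}{\sqrt N}\Big)^{2/7}+d\sqrt{\frac\chi N}\Big)\Big\rceil .$$
We assume $m\ge K\ell^3$. Smaller $m$ is covered by Remark 1.

After rescaling, $x_0=0$, $L_0=R=1$ and $L=\chi$. Since $K\le N$, we have $d,L\le N^3$. The letter $C$ denotes absolute constants independent of $C_0$. Thus $\ell$ exceeds each such constant, and $N^Ce^{-\ell}\le\delta/N$.

Let $X=\{x:\|x\|\le9\}$, $L_1=\sqrt{2L}$, and
$$M=\frac{K^{7/2}}{\ell^3\sqrt N},\qquad \lambda_*=\frac{K^2}{18\sqrt N},\qquad \bar\gamma(\mu)=\min\Big\{\mu,\frac{\mu^2}M\Big\}.$$
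The choice of $K$ gives
$$M\ge\frac{2\ell^{14}L}{n},\qquad \frac{L_1d}{\sqrt N}\le\frac{2K}{\ell^{18}}.\tag{2}$$
A *small group* consists of $\lfloor m/(K\ell^3)\rfloor$ workers and holds at least $N/(2K\ell^3)$ samples. A *large group* consists of $\lfloor m/(4K)\rfloor$ workers and holds at least $N/(8K)$ samples. A worker is *fresh* if it has not been contacted before.

For a given $\mu>0$, write
$$D_y(h)=\mathbf F(y+h)-\mathbf F(y)-\langle\nabla\mathbf F(y),h\rangle,\qquad \psi_y(h)=D_y(h)+\tfrac\mu2\|h\|^2 .$$
This section shows how to solve $g+\nabla\psi_y(h)=0$ approximately when $\|g\|\le\bar\gamma(\mu)$.

### 2.1. Relative similarity and inexact Hessians

**Lemma 1.** Every loss $f=f(\cdot,\xi)$ satisfies $0\preceq\nabla^2f\preceq L_1I$. With $D=f(y+h)-f(y)-\langle\nabla f(y),h\rangle$,
$$\|\nabla f(y+h)-\nabla f(y)\|^2\le2L_1D,\tag{3}$$
$$\|\nabla f(y+h)-\nabla f(y)-\nabla^2f(y)h\|^2\le4L\|h\|D,\tag{4}$$
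$$\|\nabla^2f(y)h\|^2\le(4L_1+8L\|h\|)D.\tag{5}$$

*Proof.* Let $\|u\|=1$ and $a=\langle\nabla^2f(y)u,u\rangle$. The function $t\mapsto\langle\nabla f(y+tu),u\rangle$ takes values in $[-1,1]$ and has derivative at least $a-L|t|$. Integration over $|t|\le a/L$ gives $a^2/L\le2$. This proves the Hessian bound, and (3) is the usual cocoercivity inequality.

Inequality (4) is [6, Lemma 5.1]. To verify it, regard $D\ge0$ as a function of $y$. Its gradient is $\int_0^1(\nabla^2f(y+th)-\nabla^2f(y))h\,dt$, which is the vector in (4) and is $2L\|h\|$-Lipschitz in $y$. A nonnegative function with $\Lambda$-Lipschitz gradient satisfies $\|\nabla D\|^2\le2\Lambda D$. Finally, (3) and (4) imply (5). ∎

**Lemma 2.** Let $F_B$ be the average loss of a small group $B$, let $\Delta=F_B-\mathbf F$, and let $\mu\ge\lambda_*$. With probability at least $1-e^{-\ell}$, for all $y,y+h\in X$,
$$\|\nabla\Delta(y+h)-\nabla\Delta(y)\|\le\ell^{-3}\|\nabla\psi_y(h)\|.\tag{6}$$

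*Proof.* Let $b$ be the number of samples in $B$, and put $\beta=L_1d\ell/b$. By (2), $\beta\le\ell^{-7}\mu$. For $x,y\in X$ and a unit vector $u$, set
$$Z_\xi=\int_0^1\nabla^2f(y+t(x-y),\xi)u\,dt,$$
and let $\bar Z$ be its average over the group. The vector $Z_\xi$ has norm at most $L_1$ and is $2L$-Lipschitz in each of $x,y,u$.

Take nets of mesh $1/(NL)$ for $x,y,u$ and a further unit vector $w$. Their product has at most $(CNL)^{4d}\le e^{d\ell}$ points. By Bernstein's inequality and a union bound, with probability at least $1-e^{-\ell}$,
$$\langle w,\bar Z-\mathbb EZ_\xi\rangle\le C\sqrt{\mathbb E\|Z_\xi\|^2\,d\ell/b}+C\beta$$
at all these points. Moving off the net changes the left side and $(\mathbb E\|Z_\xi\|^2)^{1/2}$ by at most $C/N$. The term $C\beta$ absorbs these changes, so the bound holds everywhere.

Choose $x=y+h$ and $u=h/\|h\|$. By (3), the square of the left side of (6) is at most $C\beta D_y(h)+C\beta^2\|h\|^2\le C\beta\psi_y(h)$. Strong convexity gives $\psi_y(h)\le\|\nabla\psi_y(h)\|^2/(2\mu)$, and (6) follows. ∎

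The server estimates $\nabla^2\mathbf F(y)$ in two rounds. It draws a uniformly random orthonormal basis $u_1,\dots,u_d$ and disjoint sets $I_1,\dots,I_d$ of $p$ fresh workers each. With $\nu=pn$ and $\tau=L_1/(L\nu\sqrt d)\le2$, it forms
$$c_i=\frac1{p\tau}\sum_{k\in I_i}\big(\nabla f_k(y+\tau u_i)-\nabla f_k(y)\big),\qquad H=\sum_{i=1}^du_ic_i^\top.\tag{7}$$
We do not symmetrize $H$, because the next estimate concerns its action from one side.

**Lemma 3.** With probability at least $3/4$, for all $h$,
$$\|(H-\nabla^2\mathbf F(y))h\|^2\le\frac{\ell^2}{\nu}\Big((L_1+L\|h\|)D_y(h)+\frac{L_1^2}\nu\|h\|^2\Big).$$

*Proof.* Put $J_\xi=\nabla^2f(y,\xi)$, $J=\mathbb EJ_\xi$, and
$$W=(\mathbb EJ_\xi^2+L_1^2I/\nu)^{-1/2},\qquad P=\mathbb E[(J_\xi-J)W^2(J_\xi-J)].$$
Since $\mathbb E(J_\xi-J)^2\preceq W^{-2}$, we have $\operatorname{tr}P\le d$. For a fixed unit vector $w$, $\Pr(|\langle u_i,w\rangle|\ge t)\le2e^{-dt^2/2}$. Applying this to the eigenvectors of $P$ shows that, with probability at least $7/8$, $u_i^\top Pu_i\le2\ln(16d^2)$ for all $i$. Fix such a basis.

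For each sample $\xi$ held in $I_i$, let $Y_\xi=\nu^{-1}u_iu_i^\top(J_\xi-J)W$. These matrices are independent and centered, and
$$\|Y_\xi\|\le\nu^{-1/2},\qquad \sum\mathbb EY_\xi^\top Y_\xi\preceq\frac I\nu,\qquad \sum\mathbb EY_\xi Y_\xi^\top=\frac1\nu\sum_i(u_i^\top Pu_i)u_iu_i^\top .$$
The matrix Bernstein inequality [20, Theorem 1.6] bounds $\Pr(\|\sum Y_\xi\|\ge t)$ by $2d\exp(-t^2/(2v+2at/3))$. Here $a$ bounds the norms of the summands, and $v$ bounds the norms of both variance sums. Hence $\|\sum Y_\xi\|\le C\ln(2d)/\sqrt\nu$ with probability at least $7/8$.

We have $\sum Y_\xi=(H_0-J)W$, where $H_0$ is (7) with exact Hessian–vector products in place of difference quotients. Also $\|H-H_0\|\le\sqrt d\,L\tau/2\le L_1/\nu$. Therefore
$$\|(H-J)h\|^2\le\frac{C\ln^2(2d)}\nu\Big(\mathbb E\|J_\xi h\|^2+\frac{L_1^2}{\nu}\|h\|^2\Big).$$
It remains to apply (5). ∎

### 2.2. Local method at the server

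**Lemma 4.** Let $\mu\ge\lambda_*$, $\kappa\ge1$, $\gamma=\|g\|>0$, $r=2\gamma/\mu$ and $\mathcal U=\{h:\|h\|\le r\}$. Suppose that on $\mathcal U$,
$$\nabla D_y(h)=Hh+\nabla\rho(h)+w(h),\qquad\|\nabla^2\rho(h)\|\le\kappa\mu,\qquad\|w(h)\|^2\le\ell^{-4}\mu\psi_y(h),$$
where $H$ is a known matrix. Suppose that an oracle returns unbiased estimates of $\nabla\rho(h)$ with variance at most $4\kappa\mu\psi_y(h)$, using independent randomness at each call. Then $\kappa\ell^7$ calls suffice to find $h\in\mathcal U$ such that $\|g+\nabla\psi_y(h)\|\le\gamma/4$ with probability at least $3/4$.

*Proof.* *Recursive regularization.* Put $\epsilon=1/(16\ell)$, $\mu_k=2^k\mu$, and
$$\phi_0=\psi_y+\langle g,\cdot\rangle,\qquad\phi_{k+1}=\phi_k+\tfrac{\mu_k}2\|\cdot-h_k\|^2 .$$
The function $\phi_k$ is $\mu_k$-strongly convex and $(L_1+\mu_k)$-smooth. Let $h_k^*$ be its minimizer. For $k=0,\dots,\ell$ we will compute $h_k\in\mathcal U$ with
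$$\|h_k-h_k^*\|\le\epsilon\gamma/\mu_k.\tag{8}$$
Condition (8) gives $\|\nabla\phi_{k+1}(h_k^*)\|\le\epsilon\gamma$, and so $\|h_{k+1}^*-h_k^*\|\le\epsilon\gamma/\mu_{k+1}$. If (8) holds for all $k$, then $\|h_\ell-h_k\|\le2\epsilon\gamma/\mu_k$. Since $L_1\le\mu_\ell$,
$$\|\nabla\phi_0(h_\ell)\|\le\|\nabla\phi_\ell(h_\ell)\|+\sum_{k<\ell}\mu_k\|h_\ell-h_k\|\le2(\ell+1)\epsilon\gamma\le\gamma/4 .$$
So it suffices to achieve (8).

Fix $k$ and assume (8) for smaller indices. Then $\|h_k^*\|\le(1+\epsilon)\gamma/\mu\le r$ and $\min\phi_k\le\sum_{i<k}\epsilon^2\gamma^2/(2\mu_i)\le\gamma^2/\mu$. With $\Gamma=\phi_k-\min\phi_k$, it follows that
$$\psi_y(h)\le\phi_k(h)+\gamma r\le\Gamma(h)+3\gamma^2/\mu\qquad(h\in\mathcal U).\tag{9}$$

*Stochastic steps.* Let $\theta=\ell^{-4}/\kappa$, $\eta=\theta/\mu_k$ and $u_0=0$. Given $u_j$, obtain an estimate $\nabla\rho(u_j)+\varepsilon_j$ and form the affine map
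$$V_j(u)=\frac{u-u_j}\eta+g+(H+\mu I)u+\sum_{i<k}\mu_i(u-h_i)+\nabla\rho(u_j)+\varepsilon_j .$$
Choose $u_{j+1}\in\mathcal U$ with $\langle V_j(u_{j+1}),u-u_{j+1}\rangle\ge0$ for all $u\in\mathcal U$. Such a point exists because $\mathcal U$ is compact and convex.

Let $\omega=\|\cdot\|^2/(2\eta)-\rho$. Since $\eta\kappa\mu\le1/2$, its Bregman divergence on $\mathcal U$ satisfies
$$\|u-u'\|^2/(4\eta)\le D_\omega(u,u')\le\|u-u'\|^2/\eta .$$
Moreover, $V_j(u)=\nabla\omega(u)-\nabla\omega(u_j)+\nabla\phi_k(u)-w(u)+\varepsilon_j$. Put $W_j=D_\omega(h_k^*,u_j)$. Testing the variational inequality at $h_k^*$ and using the three-point identity gives
$$W_{j+1}+D_\omega(u_{j+1},u_j)+\Gamma(u_{j+1})+\tfrac{\mu_k}2\|u_{j+1}-h_k^*\|^2\le W_j+\langle w(u_{j+1})-\varepsilon_j,u_{j+1}-h_k^*\rangle .$$
The term $\langle\varepsilon_j,u_j-h_k^*\rangle$ has mean zero. For the other terms, use
$$\langle w,u_{j+1}-h_k^*\rangle\le\frac{\|w\|^2}{\mu_k}+\frac{\mu_k}4\|u_{j+1}-h_k^*\|^2,\qquad-\langle\varepsilon_j,u_{j+1}-u_j\rangle\le\eta\|\varepsilon_j\|^2+D_\omega(u_{j+1},u_j).$$
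With $\alpha=\ell^{-4}\mu/\mu_k$, we obtain
$$\mathbb E\big[(1+\tfrac\theta4)W_{j+1}+\Gamma(u_{j+1})\big]\le\mathbb E\big[W_j+\alpha\psi_y(u_{j+1})+4\alpha\psi_y(u_j)\big].$$
Let $P_j=\mathbb E[W_j+\Gamma(u_j)/2]$. By (9),
$$(1+\theta/4)P_{j+1}\le P_j+15\ell^{-4}\gamma^2/\mu_k .$$
Initially $\eta P_0\le2^\ell r^2\le4\cdot8^\ell\gamma^2/\mu_k^2$. Take $h_k=u_j$ with $j=\lceil32\ell/\theta\rceil$. Then
$$\mathbb E\|h_k-h_k^*\|^2\le4\eta P_j\le(16\cdot8^\ell e^{-4\ell}+240\ell^{-4})\gamma^2/\mu_k^2 .$$
By Markov's inequality, (8) fails with probability at most $C\ell^{-2}$. The total failure probability is below $1/4$. The number of calls is $(\ell+1)\lceil32\kappa\ell^5\rceil\le\kappa\ell^7$. ∎

**Corollary 1.** Fix $y$, $\mu\ge\lambda_*$ and $g$ with $\|g\|\le\bar\gamma(\mu)$. The server can find $h$ with $\|h\|\le2$ such that $\|g+\nabla\psi_y(h)\|\le\|g\|/4$ with probability at least $1/2$. It uses at most $n/\ell^2$ of its samples, two rounds, and $Cm/(K\ell^4)$ messages from fresh workers.

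*Proof.* If $g=0$, take $h=0$. Otherwise put $\kappa_0=n\ell^{-14}$. We have $r\le2$ and, by (2), $Lr\le2L\mu/M\le\kappa_0\mu$.

If $L_1\le\kappa_0\mu$, set $J_\xi=0$ and $H=0$. If not, set $J_\xi=\nabla^2f(y,\xi)$ and build $H$ by (7) with $p=\lceil L_1/(\kappa_0\mu)\rceil$. By (2), this takes
$$2dp\le4\ell^{14}dL_1/(n\lambda_*)\le Cm/(K\ell^4)$$
messages. Here $L_1/\nu$ and $Lr/\nu$ are at most $\ell^{-14}\mu$. By Lemma 3, in both cases the following holds with probability at least $3/4$:
$$\|(H-\mathbb EJ_\xi)h\|^2\le2\ell^{-12}\mu\psi_y(h)\qquad(h\in\mathcal U).$$

Let $\rho_0(h)=D_y(h)-\frac12\langle\mathbb EJ_\xi h,h\rangle$. Then $\|\nabla^2\rho_0\|\le\kappa_0\mu$ on $\mathcal U$. One server sample gives the unbiased estimate
$$\nabla f(y+h,\xi)-\nabla f(y,\xi)-J_\xi h$$
of $\nabla\rho_0(h)$. By (3) or (4), its second moment is at most $4\kappa_0\mu\psi_y(h)$.

If $n\ge\ell^9$, apply Lemma 4 with $\rho=\rho_0$ and $\kappa=n\ell^{-9}$. If $n<\ell^9$, then $\|\nabla\rho_0\|^2\le4\ell^{-5}\mu\psi_y$. In that case include $\nabla\rho_0$ in $w$ and apply Lemma 4 with $\rho=0$ and $\kappa=1$, which needs no samples. The success probability is at least $9/16$. ∎

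### 2.3. Reusing the server sample

Corollary 1 requires an input independent of the server's samples. However, the server must use the same samples throughout the run. We therefore make the result of each stage coincide, with high probability, with a point that does not depend on them. Fix $20\ell$ disjoint blocks of $\lfloor n/\ell^2\rfloor$ server samples.

**Algorithm 1.** $\mathrm{Stage}(y,g,\mu)$

1. Query a fresh small group $B$ at $y$. Set $x\leftarrow y$ and define
$$G(u)=F_B(u)+\langle g-\nabla F_B(y),u\rangle+\tfrac\mu2\|u-y\|^2 .$$
2. For $j=1,\dots,20\ell$:
   - Obtain $h$ from Corollary 1 for the point $x$ and the vector $\nabla G(x)$, using block $j$.
   - Query $B$ at $x+h$. If $\|\nabla G(x+h)\|\le\frac12\|\nabla G(x)\|$, set $x\leftarrow x+h$.
3. Draw $U$ uniformly from $[0,1]^d$. Return the point $[x]$ of the lattice $e^{-\ell}(\mathbb Z^d+U)$ nearest to $x$.

The *ideal output* is $[\bar x]$, where $\bar x=\arg\min G$. It depends only on the input, the data of $B$, and $U$. Call an input *admissible* if $\|y\|\le5$, $\lambda_*\le\mu\le N^5$ and $\|g\|\le\bar\gamma(\mu)$.

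**Proposition 1.** For $\mu\ge\lambda_*$, a stage takes $O(\ell)$ rounds and at most $Cm/(K\ell^2)$ messages. For a fixed admissible input, all its queries lie in $X$. Moreover, with probability at least $1-3e^{-\ell}$, it returns $y^+=[\bar x]$ and
$$\|g+\nabla\psi_y(y^+-y)\|\le2\ell^{-3}\bar\gamma(\mu)+N^{-1/2}.\tag{10}$$

*Proof.* The costs follow from Corollary 1 and the size of $B$. Since $\nabla G(y)=g$, every iterate satisfies $\|\nabla G(x)\|\le\|g\|\le\mu$, and hence $\|x-\bar x\|\le1$. Thus $\|x\|\le7$, and all queries lie in $X$.

Condition on data of $B$ for which (6) holds. We use the identity
$$\nabla G(x+h)=\nabla G(x)+\nabla\psi_x(h)+\nabla\Delta(x+h)-\nabla\Delta(x).\tag{11}$$
When Corollary 1 succeeds, (6) and (11) give $\|\nabla G(x+h)\|\le(\frac14+\frac54\ell^{-3})\|\nabla G(x)\|$, so the step is accepted. Each attempt uses a new block and fresh workers. It therefore succeeds with conditional probability at least $1/2$.

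By Hoeffding's inequality, at least $5\ell$ steps are accepted, except with probability $e^{-\ell}$. In that case $\|x-\bar x\|\le2^{-5\ell}$. The shift $U$ is independent of both points, so $\Pr([x]\ne[\bar x])\le d\,2^{-5\ell}e^\ell\le e^{-\ell}$.

Finally, apply (11) with $x=y$ and $h=\bar x-y$. It gives $\|g+\nabla\psi_y(h)\|\le\ell^{-3}\|\nabla\psi_y(h)\|$, and hence $\|g+\nabla\psi_y(h)\|\le2\ell^{-3}\|g\|$. Rounding adds at most $(L_1+\mu)\sqrt d\,e^{-\ell}\le N^{-1/2}$. ∎

## 3. Application to the Stochastic Problem

Set
$$A_t=\sqrt N\,(t/K)^3,\qquad a_t=A_t-A_{t-1},\qquad\lambda_t=\frac{A_t}{2a_t^2}.$$
Since $t^2\le a_tK^3/\sqrt N\le3t^2$, for $1\le t\le K$ we have
$$\lambda_*\le\lambda_t\le\frac{M\ell^3}{t\sqrt K},\qquad\frac{\ell^3}{108\sqrt K}\le\frac{a_t\lambda_t^2}M\le\frac{\ell^3}{4\sqrt K},\qquad\sum_{t=1}^Ka_t^2\le\frac{9N}K.\tag{12}$$
Each outer iteration lowers the regularization to $\lambda_t$, slowly enough to keep the inputs admissible.

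**Algorithm 2.** Accelerated method with fresh workers

Set $x_0=v_0=0$. For $t=1,\dots,K$:

1. Set $z_t=(A_{t-1}x_{t-1}+a_tv_{t-1})/A_t$, $y\leftarrow z_t$ and $\mu\leftarrow\lambda_t+M+1$.
2. Let $\hat g$ be the average gradient at $y$ of a fresh group, which is large if $\mu=\lambda_t$ and small otherwise. Set $y\leftarrow\mathrm{Stage}(y,\hat g+\mu(y-z_t),\mu)$.
3. If $\mu>\lambda_t$, update
$$\mu\leftarrow\max\Big\{\lambda_t,\ \frac\mu2,\ \mu-\frac{\bar\gamma(\mu)}{16\|y-z_t\|}\Big\},$$
omitting the last entry if $y=z_t$, and return to step 2.
4. Set $x_t=y$. Let $g_t$ be the average gradient of a fresh large group at $x_t$. Let $v_t$ be the projection of $v_{t-1}-a_tg_t$ onto the unit ball.

Return $\hat x=x_K$. As a safeguard, stop and return $\hat x=0$ if the method is about to exceed $2K\ell$ stages or to query a point outside $X$.

**Theorem 1.** Let $m\ge K\ell^3$. Algorithm 2 uses
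$$T=O(K\ell^2)=\widetilde O\Big(1+\Big(\frac{\chi m}{\sqrt N}\Big)^{2/7}+d\sqrt{\frac\chi N}\Big)$$
rounds. The workers send fewer than $m$ gradients in total, and no worker sends more than $20\ell+1$. In the original scaling,
$$\mathbb E\,\mathbf F(\hat x)-\mathbf F(x^*)\le\frac{CL_0R}{\sqrt N},$$
and $\mathbf F(\hat x)-\mathbf F(x^*)\le C\ell L_0R/\sqrt N$ with probability at least $1-\delta$.

*Proof.* *Communication.* The large groups send at most $m/2$ messages. By the safeguard and Proposition 1, there are at most $Cm/\ell$ other messages and $O(K\ell^2)$ rounds. The total is at most $3m/4$ messages, so fresh workers never run out. Members of a group $B$ send at most $20\ell+1$ gradients, and other workers send at most two.

*The ideal run.* Fresh workers are iid, so we may draw them from an infinite supply indexed by their role in the algorithm. The *ideal run* has no safeguard and uses the ideal output in every stage.

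In this run $\|\bar x-z_t\|\le3/\mu$, since all loss gradients have norm at most one. Each update in step 3 thus either reaches $\lambda_t$ or lowers $\mu$ by at least $N^{-C}$. As $\mu\le N^5$, there are at most $N^C$ stages.

Each stage input of the ideal run is independent of the server's samples. It is also independent of the workers and random choices used inside that stage. Proposition 1 therefore applies conditionally on the input whenever it is admissible.

Let $\zeta$ be the error of a gradient average in step 2 or 4, based on $b$ samples. Conditionally on the past, it is centered and
$$\mathbb E\|\zeta\|^2\le1/b,\qquad\Pr\big(\|\zeta\|>3\sqrt{\ell/b}\big)\le e^{-\ell},\tag{13}$$
the latter by McDiarmid's inequality.

Let $\mathcal E$ be the event that all these errors are at most $3\sqrt{\ell/b}$ and that the conclusion of Proposition 1 holds at every admissible input of the ideal run. A union bound gives $\Pr(\mathcal E^c)\le N^Ce^{-\ell}$. No independence between stages is needed here. On $\mathcal E$,
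$$\|\zeta\|\le5\ell^2\sqrt{K/N}\le\bar\gamma(\lambda_*)/64,$$
because $\bar\gamma(\lambda_*)=\ell^3\sqrt{K/N}/324$. The next three steps concern the ideal run.

*Admissibility on $\mathcal E$.* We show by induction that $\|z_t-x^*\|\le3$ and that all inputs are admissible. In iteration $t$, let $\mathbf F_\mu=\mathbf F+\frac\mu2\|\cdot-z_t\|^2$, with minimizer $y_\mu$. The proximal map is firmly nonexpansive, so
$$\|y_\mu-x^*\|^2+\|y_\mu-z_t\|^2\le\|z_t-x^*\|^2.\tag{14}$$
The first input is admissible, since $\|\hat g\|\le1\le\bar\gamma(M+1)$. For an admissible input, the vector in (10) equals $\zeta+\nabla\mathbf F_\mu(y^+)$. Hence
$$\|\nabla\mathbf F_\mu(y^+)\|\le\|\zeta\|+2\ell^{-3}\bar\gamma(\mu)+N^{-1/2}\le\frac{\bar\gamma(\mu)}{16},\qquad\|y^+-y_\mu\|\le\frac{\bar\gamma(\mu)}{16\mu}.\tag{15}$$
In particular, $\|y^+\|\le5$. If $\mu'$ is the next parameter, then $\bar\gamma(\mu')\ge\bar\gamma(\mu)/4$. The next input vector has norm at most
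$$\frac{\bar\gamma(\mu)}{16}+(\mu-\mu')\|y^+-z_t\|+\frac{\bar\gamma(\lambda_*)}{64}\le\frac{\bar\gamma(\mu)}8+\frac{\bar\gamma(\lambda_*)}{64}\le\bar\gamma(\mu').$$
So the next input is admissible too.

At the end of the iteration, (14) and (15) give
$$\|x_t-x^*\|\le\max\{\|x_{t-1}-x^*\|,2\}+\lambda_t/M .$$
By (12), $\sum_t\lambda_t/M\le\ell^4/\sqrt K\le1$. Thus $\|x_t-x^*\|\le3$ and $\|z_{t+1}-x^*\|\le3$, which closes the induction.

*Accuracy.* Write $r_t=\|x_t-z_t\|$, $\bar g_t=\nabla\mathbf F(x_t)$, $\zeta_t=g_t-\bar g_t$ and $s_t=\bar g_t+\lambda_t(x_t-z_t)$. Put $E_t=A_t(\mathbf F(x_t)-\mathbf F(x^*))$. Convexity and $A_t=2a_t^2\lambda_t$ give
$$\begin{aligned}E_t-E_{t-1}&\le A_t\langle\bar g_t,x_t-z_t\rangle+a_t\langle\bar g_t,v_{t-1}-x^*\rangle\\&=a_t^2\big(\|s_t\|^2-\|\bar g_t\|^2-\lambda_t^2r_t^2\big)+a_t\langle\bar g_t,v_{t-1}-x^*\rangle .\end{aligned}$$
The projection step gives
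$$\tfrac12\|v_t-x^*\|^2-\tfrac12\|v_{t-1}-x^*\|^2\le-a_t\langle g_t,v_{t-1}-x^*\rangle+a_t^2\big(\|\bar g_t\|^2+\|\zeta_t\|^2\big).$$
Let $\zeta_t'$ be the error of the large group in step 2. On $\mathcal E$, (12) and (15) imply
$$\sum_ta_t^2\|s_t\|^2\le3\sum_ta_t^2\|\zeta'_t\|^2+\frac34+\frac{27}K .$$
Summing over $t$, we find that on $\mathcal E$,
$$E_K+\sum_t(a_t\lambda_tr_t)^2\le V:=2+\sum_ta_t^2\big(3\|\zeta_t'\|^2+\|\zeta_t\|^2\big)+\Big|\sum_ta_t\langle\zeta_t,v_{t-1}-x^*\rangle\Big|.\tag{16}$$

A large group holds $b\ge N/(8K)$ samples, so $\sum_ta_t^2/b\le72$. Taken sample by sample, the last sum in (16) is a martingale with increments at most $4a_t/b$. The squares of these bounds sum to at most $C$. By (13) and Azuma's inequality,
$$\mathbb EV\le C,\qquad\Pr(V>C\ell)\le(2K+2)e^{-\ell}.$$
Let $\mathcal E'=\mathcal E\cap\{V\le C\ell\}$. Its probability is at least $1-\delta/N$.

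*Number of stages on $\mathcal E'$.* Put $\varrho_t=\|y_{\lambda_t}-z_t\|\le3$. The distance $\|y_\mu-z_t\|$ is nonincreasing in $\mu$, so it is at most $\varrho_t$ during iteration $t$.

Consider an update from $\mu$ to $\mu'>\lambda_t$. If $\mu'\ne\mu/2$, then $\|y-z_t\|>\bar\gamma(\mu)/(8\mu)\ge2\|y-y_\mu\|$. Hence $\|y-z_t\|\le2\varrho_t$ and $\mu-\mu'\ge\bar\gamma(\mu)/(32\varrho_t)$. In all cases,
$$\mu'\le\frac{95}{96}\mu\qquad\text{or}\qquad\frac1{\mu'}-\frac1\mu\ge\frac1{32M\varrho_t}.$$
By (15), $\varrho_t\le r_t+\lambda_t/(16M)$. Iteration $t$ therefore has at most $\ell+32Mr_t/\lambda_t$ stages. By (12), (16) and the Cauchy–Schwarz inequality,
$$\sum_t\frac{32Mr_t}{\lambda_t}\le\frac{C\sqrt K}{\ell^3}\sum_ta_t\lambda_tr_t\le\frac{CK\sqrt V}{\ell^3}\le K .$$
So there are at most $2K\ell$ stages.

*The actual run.* On $\mathcal E'$, induction over the stages shows that the actual run equals the ideal run, and the safeguard is never triggered. By (16), its error is then at most $V/\sqrt N\le C\ell/\sqrt N$. Outside $\mathcal E'$, the output lies in $X$ and has error at most $10$. The expected error is thus at most $\mathbb EV/\sqrt N+10/N$. ∎

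**Remark 1.** If $m<K\ell^3$, pass one run of averaged projected SGD from node to node. This gives the same accuracy with $O(m)=\widetilde O(K)$ rounds and $O(m)$ vector messages. The messages are then iterates and running averages rather than gradients.

For $\chi=O(1)$ and $d\le\sqrt N$, Theorem 1 gives
$$m=N^{4/7}:\quad T=\widetilde O(N^{1/49}),\qquad\qquad m=N:\quad T=\widetilde O(N^{1/7}).$$
At $m=N^{4/7}$, the bounds of [1] and [4] are at best $N^{1/7}$ and $N^{1/28}$, with a full aggregation in each round. The budget of $\widetilde O(N^{1/7})$ rounds, which supports $N^{4/7}$ workers in [1], now supports one worker per sample.

## 4. Lower Bounds

Let $L_0=L=R=1$ and $x_0=0$. For rounds we use a more permissive model. Between exchanges, each node may adaptively query values, gradients and Hessians of its own losses in $X$, with at most $N^{10}$ queries in total. In an exchange, all nodes may share everything they have seen. The output lies in $X$. Algorithm 2 fits this model, with two exchanges per round.

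The construction combines a cubic chain [22], the division of its links among nodes [4, 6], and random rotation with flattened links [21].

**Theorem 2.** For every $C_1$ there is $c>0$ such that the following holds for large $N$. Suppose a randomized method has expected error at most $C_1/\sqrt N$ on all instances in dimension $d$.

(a) If $d\ge N^{3/7}\ln^2N$ and the method uses $T$ exchanges in the model above, then $T+1\ge c(m^2/N)^{1/7}/\ln N$.

(b) If the method uses at most $S$ messages in the model of Section 1, then $S+1\ge cm$.

*Proof.* For $\tau>0$, let $\varphi_\tau$ vanish on $(-\infty,\tau]$ and satisfy $\varphi_\tau''(s)=\frac16(\tau-|s-2\tau|)_+$. Then $0\le\varphi_\tau'\le\tau^2/6$ and $\varphi_\tau(2\tau)=\tau^3/36$.

(a) Put $p=\lceil\log_2(4N^2)\rceil$, $k=p(T+1)$ and $\tau=k^{-3/2}/4$. We may assume $k\le N^{1/7}$, since otherwise the claim holds. Draw uniformly random orthonormal vectors $u_1,\dots,u_k$. Write $x_{[0]}=k^{-1/2}$ and $x_{[i]}=\langle u_i,x\rangle$, and let
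$$f(x,\xi)=\sum_{i=1}^k\xi_i\,\varphi_\tau(x_{[i-1]}-x_{[i]}),$$
where the $\xi_i$ are independent Bernoulli variables with mean $1/(2n)$. These losses are convex and 1-Lipschitz. Their Hessians are Lipschitz with constant $4\sqrt2/6<1$.

The risk vanishes at the unit vector $k^{-1/2}\sum_iu_i$. If $|x_{[k]}|<\tau/2$, Jensen's inequality gives
$$\mathbf F(x)\ge k\varphi_\tau(2\tau)/(2n)\ge k^{-7/2}/(Cn).\tag{17}$$

A node *lacks* link $i$ if $\xi_i=0$ in all its samples. This has probability at least $1/2$, independently over $i$. With probability at least $1-mk2^{-p}\ge3/4$, every node $j$ lacks some link $i(j,t)\in\{(t-1)p+1,\dots,tp\}$ for every $t\le T+1$. Fix such samples and the random seed of the method.

Consider a modified run. In local phase $t$, the queries of node $j$ are answered after deleting all links with index at least $i(j,t)$. Those queries then depend only on $u_1,\dots,u_{i(j,t)-1}$. Given these vectors, each later $u_l$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For each such query $x$,
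$$\Pr(|x_{[l]}|\ge\tau/2)\le2e^{-d\tau^2/C}\le2e^{-\ln^2N/C}.$$
The same bound holds for the output and $l=k$. For large $N$, with probability at least $3/4$ none of these events occurs.

In that case every deleted link is absent or vanishes near the query. The modified run then equals the true run, and (17) holds at the output. Averaging over the $u_i$ gives $k^{-7/2}/(Cn)\le C_1/\sqrt N$. Since $(\sqrt N/n)^{2/7}=(m^2/N)^{1/7}$, this proves (a).

(b) Let $s$ be the first coordinate of $x$, and take
$$f(x,\xi)=\varphi_{1/4}(s)+\varphi_{1/4}(-s)+\xi s/96,\qquad\xi\in\{-1,1\},\quad\mathbb E\xi=\pm\epsilon .$$
Both instances have a minimizer in the unit ball. An output with $s\,\mathbb E\xi\ge0$ has error at least $\epsilon/384$.

Workers are iid, so the method can be simulated from $(S+1)n$ samples. Take $\epsilon=1/(4\sqrt{(S+1)n})$. By Pinsker's inequality, the two laws of these samples are within total variation $1/2$. On one of the instances, the output therefore satisfies $s\,\mathbb E\xi\ge0$ with probability at least $1/4$. Hence $\epsilon/1536\le C_1/\sqrt N$, which proves (b). ∎

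## 5. Conclusion

For $d\le\sqrt N$, the optimal statistical accuracy is attainable in $\widetilde O(1+(m^2/N)^{1/7})$ rounds with no more messages than one gradient aggregation. In the range covered by Theorem 2, sending Hessians or more gradients can save only logarithmic factors in rounds.

Two limitations remain. We have not shown that the term $d/\sqrt N$ is sharp, and the method of [4] needs fewer rounds once this term exceeds $1+(m^2/N)^{1/4}$. The logarithmic factors are also large and unoptimized, so the improvement is asymptotic.
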